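# Few Rounds Save Little: Worst-Case Communication Lower Bounds for Classification and Robust Regression with Distributed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a data set with $n$ samples and rank $r$ are split between workers, Dual-Loco approximates the $\ell_2$ penalized estimator after one exchange of about $nr$ numbers. Its authors asked how this compares with lower bounds. We show that for the logistic, hinge, Huber and many other losses, no protocol with few rounds does much better in the worst case. If $n\ge r\ge CR^4\log^2n$, every randomized two-worker protocol that attains relative error $1/30$ in $R$ rounds must send $\Omega(nr/(R^4\log^2n))$ bits. This holds for polynomially bounded data and an inverse polynomial regularization parameter. If the numerical range is widened to $(2^Rn)^{O(1)}$, then $R^4$ improves to $R^2$ in both places. For two workers, Lipschitz losses in our class and polynomial range, one round is therefore optimal up to a factor $O(R^4\log^3n)$. The first bound also holds for finding a separating hyperplane when the samples are distributed, and it yields a multi-pass streaming lower bound.

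## 1 Introduction

Consider the estimator

$$
\beta^*=\arg\min_{\beta\in\mathbb R^p}J(\beta),\qquad J(\beta)=\sum_{i=1}^n f_i(x_i^\top\beta)+\frac\lambda2\|\beta\|^2, \tag{1}
$$

with convex losses $f_i$ and $\lambda>0$. The vectors $x_i$ are the rows of a matrix $X$ of rank at most $r$. Its columns are divided among workers, and each worker must estimate the coefficients of its own columns.

Heinze, McWilliams and Meinshausen [1] proposed Dual-Loco for this task. Each worker compresses its columns into random features, the features are summed in a single round, and the coefficients are recovered from local dual problems. For a fixed number of workers and constant relative error, their analysis calls for about $r\log r$ features.

This removes the dependence on $p$, but every sample still costs about $r$ numbers. The authors of [1] identified large $n$ as an obstacle and suggested projecting the rows as well. They also raised the possibility of further rounds, and asked how the communication relates to lower bounds.

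For the squared loss these ideas work. A row-wise projection gives a preconditioner, and logarithmically many rounds reduce the cost from $nr$ to about $n+r^2$. Logistic regression is commonly fitted by a short sequence of least squares problems, so one might expect a similar guarantee for it. We prove that no such guarantee is possible.

**Our contribution.** Our bounds apply to arbitrary randomized protocols, with unlimited local computation and no restriction on the form of the messages.

- In §4 we show that $R$ rounds require $\Omega(nr/(R^4\log^2n))$ bits when $n\ge r\ge CR^4\log^2n$. The bound holds for two workers, constant relative error and polynomial numerical range. It covers the standard classification losses and every non-affine convex regression loss with a linear asymptote.
- If the numerical range may be exponential in $R$, the exponent $4$ improves to $2$. This version is relevant because the guarantee in [1] places no restriction on $\lambda$ or on the scale of the data.
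- In §5 we show that the bound is nearly attained when $R$ is small. We also deduce that, in the same range of parameters, finding a separating hyperplane for $n$ points in $\mathbb R^r$ in $R$ passes takes $\Omega(nr/(R^5\log^2n))$ bits of memory.

These are worst-case results about recovering $\beta^*$, which is the criterion used in [1]. They are not bounds on statistical risk, and we do not claim that the powers of $R$ are optimal.

## 2 Related work

### 2.1 Distributed estimation

Dual-Loco extends Loco [2] beyond ridge regression. Chen, Luo and Zhang [3] prove round lower bounds for distributed features, for algorithms whose iterates obey a span condition. Arjevani and Shamir [4] do so for distributed samples, and also give an unrestricted one-round bound that is quadratic in the dimension.

For unrestricted interaction, Chen and Zhang [5] identify a cost of order $n\log n$ per worker in a sparse regression model. Li, Lin and Woodruff [6] study $\ell_p$ regression on additively shared matrices, with bounds that are polynomial in the dimension and the inverse accuracy.

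With distributed samples, linear programming and linear separation need communication only polylogarithmic in $n$, if polynomially many rounds are allowed [7, 8, 9]. For few rounds, lower bounds of the form $n^{\Omega(1/R)}$, up to factors in $R$ and $\log n$, are known in the plane [10, 11]. Graph problems give lower bounds for polynomially many passes [12], but the corresponding programs are sparse.

To our knowledge, no multi-round lower bound that grows like the product $nr$ was known for $n\gg r$, for either way of splitting the data.

### 2.2 Pointer chasing and associative memories

We reduce from pointer chasing [13, 14], in which two workers hold tables and must follow a path that alternates between them. Storing one pointer in each sample cannot give a bound much larger than $n$. We therefore store many pointers in each sample.

The storage scheme is the associative memory of Willshaw, Buneman and Longuet-Higgins [15]. Such a memory is normally read by thresholding, which is not a convex operation. Our main observation is that linear inequalities can force a long sequence of correct reads. The slowly decreasing signal in System A below follows an idea of Nemirovski [16].

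Our pointer chasing lemma uses the density-restoring partition of Göös, Pitassi and Watson [17]. Mao, Yang and Zhang [18] applied this method to pointer chasing, and dense distributions on permutations appear in [19]. We give a full proof of the version that we need.

## 3 The hard instances

We construct a system of strict homogeneous linear inequalities $x_i^\top\beta>0$, and call any solution a *separator*. Every separator will reveal distant states on a hidden path. Lemma 6 then turns the system into an instance of (1) whose minimizer is a separator.

Logarithms are natural unless marked otherwise. Put $T=3.2\cdot10^6R$ and $\theta=\lceil4\log n\rceil$. We use two systems, with the following parameters.

| System | $H$ | $w$ | $m$ | $\zeta$ | Assumption |
|---|---|---|---|---|---|
| A | $2$ | $T$ | $4T\theta$ | $1$ | $n\ge r\ge CR^4\log^2n$ |
| B | $T+2$ | $1$ | $2\theta$ | $6^{-T}/4$ | $n\ge r\ge CR^2\log^2n$ |

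In both cases let

$$
q=\Big\lfloor\frac r{4Hm}\Big\rfloor,\qquad q'=\Big\lfloor\frac n{4Hm}\Big\rfloor,\qquad N=\Big\lfloor\frac{\theta qq'}{8mw}\Big\rfloor .
$$

For a sufficiently large absolute constant $C$,

$$
q'\ge q\ge\max\{100mw^2,\ 10^6T\},\qquad N\ge6\theta q. \tag{2}
$$

Moreover, $N=\Theta(nr/(R^4\log^2n))$ in System A and $N=\Theta(nr/(R^2\log^2n))$ in System B.

**Step 1. The path.** There are $H$ layers, numbered from $0$, with $N$ *states* each. A permutation $\pi$ maps each layer onto the next one, cyclically. These $H$ bijections are independent and uniform. Worker 1 knows $\pi$ on the even layers and worker 2 knows it on the odd layers.

Fix a state $a_0$ in layer $0$ and put $a_{t+1}=\pi(a_t)$. States outside $\{a_0,\dots,a_T\}$ are *off the path*. Each layer contains at most $w$ path states.

**Step 2. The codes.** Each layer has $m$ groups of $q$ columns and $m$ groups of $q'$ rows. Every state $a$ receives two sets:

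- $F_a$ contains one uniformly chosen column from each column group of its layer.
- $S_a$ contains one uniformly chosen row from each row group of its layer.

All choices are public, mutually independent, and independent of $\pi$. For a row $i$, define

$$
\mathrm{In}(i)=\bigcup_{a:\,i\in S_a}F_a,\qquad \mathrm{Out}(i)=\bigcup_{a:\,i\in S_a}F_{\pi(a)} .
$$

Thus one row superimposes many pointers.

**Step 3. The inequalities.** The unknown is $\beta=(\beta_0,z)$, with one entry of $z$ per column. Write $z(E)=\sum_{j\in E}z_j$. Both systems require

$$
0<z_j<2\beta_0\qquad\text{for every }j. \tag{3}
$$

*System A* adds

$$
\sum_jz_j<mT\beta_0,\qquad z(F_{a_0})>m\beta_0,
$$

and, for every row $i$,

$$
z(\mathrm{Out}(i))>z(\mathrm{In}(i))-\frac{2m}T\beta_0. \tag{4}
$$

*System B* keeps only the columns of layers $0,\dots,T$. It adds

$$
z(\text{layer }t)<m\beta_0\quad(0\le t\le T),\qquad z(F_{a_0})>(1-2\zeta)m\beta_0,
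$$

and, for every row $i$ in layers $0,\dots,T-1$,

$$
m\beta_0-z(\mathrm{Out}(i))<3\big(m\beta_0-z(\mathrm{In}(i))\big). \tag{5}
$$

The mechanism is the same in both systems. Mass on $F_a$ forces mass on $\mathrm{Out}(i)$ for all $m$ rows $i\in S_a$. A column of $F_{\pi(a)}$ serves all these rows at once, while any other column serves few of them. Since the total mass is limited, much of it must go to $F_{\pi(a)}$.

**Step 4. Distributing the features.** The restriction of $\pi$ to layer $t$ affects only the columns of the next layer. We give those columns to the worker who knows this restriction. The column of $\beta_0$ is public and goes to worker 1. Each worker can therefore build its features without communication.

There are at most $r/4+1\le r$ features and at most $n/4+r/2+H+1\le n-1$ inequalities. We repeat an inequality from (3) until there are exactly $n-1$. All coefficients are at most $r$ in absolute value. In System A they are integers, and outside the column of $\beta_0$ they lie in $\{0,\pm1\}$.

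## 4 Communication lower bound

**Losses.** A convex function $\varphi:\mathbb R\to\mathbb R$ is *admissible* in either of two cases.

- *Classification.* Here $f_i(u)=\varphi(y_iu)$ with $y_i=\pm1$. We require $\varphi\ge0$, $\varphi(0)>0$, and $\varphi(u)=O(1/u)$ as $u\to\infty$. Examples are the logistic, hinge, squared hinge and exponential losses.
- *Regression.* Here $f_i(u)=\varphi(u-y_i)$. We require that $\varphi$ is not affine and has a linear asymptote at $+\infty$ or $-\infty$. Examples are the absolute, Huber, quantile and log-cosh losses.

**Instances.** Let $\mathcal D(n,r,\Lambda)$ be the class of two-worker instances of (1) with $n$ samples such that

$$
\operatorname{rank}X\le r,\qquad p,\ |X_{ij}|,\ |y_i|,\ \lambda,\ 1/\lambda\le\Lambda,\qquad \|\beta^*\|\ge1/\Lambda .
$$

**Protocols.** The responses and $\lambda$ are public, and the workers may use public and private randomness. In one round, worker 1 sends a message and then worker 2 sends one. This includes simultaneous exchange and exchange through a driver. Messages are prefix-free given the history. The cost is the maximum total number of bits sent.

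A protocol *solves* a class if, on every instance in it, the combined outputs of the workers satisfy

$$
\|\hat\beta-\beta^*\|\le\tfrac1{30}\|\beta^*\|
$$

with probability at least $2/3$.

**Theorem 1 (Rounds and bits).** *There are absolute constants $c,C>0$ with the following property. Let $\varphi$ be admissible, let $n$ be sufficiently large in terms of $\varphi$, and let $r\le n$. Consider a protocol with $R\ge1$ rounds and cost $B$.*

*(a) If $r\ge CR^4\log^2n$ and the protocol solves $\mathcal D(n,r,n^C)$, then*

$$
B\ge\frac{c\,nr}{R^4\log^2n}.
$$

*(b) If $r\ge CR^2\log^2n$ and the protocol solves $\mathcal D(n,r,(2^Rn)^C)$, then*

$$
B\ge\frac{c\,nr}{R^2\log^2n}.
$$

*Proof.* Use System A for (a) and System B for (b). The workers build the system, convert it to an instance of (1) by Lemma 6 with $\Gamma=2n^2/\zeta$, and run the protocol. Put

$$
G=\bigcup_{T/16<t\le T/8}F_{a_t}.
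$$

By Lemmas 4–6, with probability at least $0.9$ the events (E1)–(E4) of Lemma 4 hold, the instance lies in the stated class, and $\|\beta^*_G\|\ge\|\beta^*\|/14$. If the protocol also succeeds, then

$$
\frac{\|\hat\beta_G\|^2}{\|\hat\beta\|^2}\ge\left(\frac{1/14-1/30}{1+1/30}\right)^2\ge\frac1{750}.
$$

At least one worker then has this fraction of the squared norm of its own output on $G$.

In one extra round, each worker announces one of its columns, drawn with probability proportional to $\hat\beta_j^2$ (or arbitrarily if its output is zero). This takes at most $2\theta$ bits. Let $\mathcal L$ be the set of states $a$ for which $F_a$ contains an announced column. If (E4) fails, take $\mathcal L$ empty instead. Then $|\mathcal L|\le4N/q$, and

$$
\Pr\big(a_t\in\mathcal L\text{ for some }T/16<t\le T/8\big)\ge0.9\cdot\frac23\cdot\frac1{750}=8\cdot10^{-4}.
$$

Now fix the codes and all the coins. The permutation $\pi$ is still uniform, and the procedure is deterministic with at most $4R$ messages. By Lemma 7 and (2), the same probability is at most

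$$
\frac{576R}T+\frac{8(B+2\theta+5T)}N+\frac{32T}q\le3\cdot10^{-4}+\frac{8B}N .
$$

Hence $B\ge N/16000$, which gives both bounds. ∎

The hard instances have $p\le r$. The bounds also hold for larger $p$, including $p\gg n$. Each worker can embed its coefficient space isometrically in a larger space, run the protocol, and project its output back.

## 5 Tightness and consequences

The following upper bounds use standard ideas. The first is a deterministic counterpart of the exchange in [1]. The second is sketch-based preconditioning, as in [20].

**Proposition 2.** *Let $\Lambda\ge n$. With constants depending on the convex loss $\varphi$, the class $\mathcal D(n,r,\Lambda)$ can be solved*

1. *in one round with $O(nr\log\Lambda)$ bits, if $\varphi$ is Lipschitz;*
2. *in $O(\log\Lambda)$ rounds with $O((n+r^2)\log^2\Lambda)$ bits, if $\varphi''$ lies between two positive constants.*

*Proof.* Worker $k$ factors its block as $X_k=W_kO_k$, where $O_k$ has at most $r$ orthonormal rows. Let $\gamma^*$ solve (1) with design $W=[W_1,W_2]$. Then $\beta_k^*=O_k^\top\gamma_k^*$, so it suffices to find $\gamma^*$ to within $1/(30\Lambda)$.

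For the first claim, the workers exchange $W_1$ and $W_2$, rounded to precision $\Lambda^{-b}$. Both solve the rounded problem. The original and rounded minimizers lie in a ball of radius $\Lambda^{O(1)}$, on which the two objectives differ by at most $\Lambda^{O(1)-b}$. Strong convexity gives the required accuracy for a sufficiently large constant $b$.

For the second claim, let $\Pi$ be a public, normalized Gaussian matrix with $O(r)$ rows. With probability at least $2/3$ it preserves norms on the column space of $W$ within a factor $2$. The workers exchange $\Pi W_1$ and $\Pi W_2$. The matrix $P=W^\top\Pi^\top\Pi W+\lambda I$ is then within constant factors of every Hessian of the objective.

Gradient descent preconditioned by $P$ therefore contracts the error in the $P$-norm by a constant factor, and $O(\log\Lambda)$ steps suffice. Each step exchanges the vectors $W_k\gamma_k$ and then the two gradient blocks, which is $O(n+r)$ numbers. Rounding to precision $\Lambda^{-b}$ adds a total error of $\Lambda^{O(1)-b}$. ∎

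**One round is nearly optimal.** Take an admissible Lipschitz loss, such as the logistic loss, and $\Lambda=n^C$. In the range of Theorem 1(a), the best $R$-round protocol improves on one round by a factor of at most $O(R^4\log^3n)$. For $1\le D\le r$, reducing the cost to $nr/D$ bits requires

$$
R=\Omega\big((D/\log^2n)^{1/4}\big).
$$

Indeed, either Theorem 1(a) applies, or its size assumption fails and gives this inequality directly.

**The loss decides whether row-wise projections help.** Let $n=r^2$ and allow $O(\log n)$ rounds. Up to logarithmic factors, ridge regression then costs at most $n$ bits, while logistic regression costs $n^{3/2}$. The numerical range is the same in both problems.

**Distributed samples and streaming.** System A can also be split by rows.

**Corollary 3.** *Let $n\ge r\ge CR^4\log^2n$. Consider $n$ labeled points in $\{-r,\dots,r\}^r$ that some unit vector separates with margin at least $r^{-2}$. Suppose that a strict separator must be returned with probability at least $2/3$.*

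1. *If the points are split between two workers, an $R$-round protocol needs $\Omega(nr/(R^4\log^2n))$ bits.*
2. *An $R$-pass streaming algorithm needs $\Omega(nr/(R^5\log^2n))$ bits of memory.*

*Proof.* Use System A with all labels equal to $1$, padded with zero columns and a repeated row. Give the rows of each layer to the worker who knows $\pi$ on that layer, and the remaining rows to worker 1. Lemma 5 gives a normalized margin of at least $1/(2r^{3/2})\ge r^{-2}$.

Lemma 5(ii) applies to the returned separator, once the padding coordinates are dropped. The worker who holds it announces a column as in Theorem 1, and the same calculation proves the first claim. A streaming algorithm with $s$ bits of memory gives a protocol with $R$ rounds and at most $2Rs$ bits. ∎

## 6 Conclusions and further work

For the usual classification and robust regression losses, the product $nr$ in the cost of Dual-Loco is inherent in the worst case. Up to logarithmic factors, a saving that is polynomial in the rank requires a number of rounds that is polynomial in the rank. This applies to row-wise projections and to every other form of compression.

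The exact dependence on $R$ remains open. Some dependence is to be expected, since the method of Lee and Sidford [21] solves linear programs with about $\sqrt r$ weighted least squares problems. Our constants are large, and our instances use small regularization. It would be useful to identify conditions on the data under which logistic regression is as cheap to distribute as ridge regression.

---

# Supplementary Information

## A Supplementary results

The first lemma bounds the interference between the path and the other stored pointers. Write $F=\bigcup_{t\le T}F_{a_t}$ and $S=\bigcup_{t\le T}S_{a_t}$.

**Lemma 4 (Interference).** *With probability at least $0.9$, all of the following hold.*

- *(E1) The states $a_0,\dots,a_T$ are distinct, their sets $F_{a_t}$ are disjoint, and their sets $S_{a_t}$ are disjoint.*
- *(E2) For every row $i$, $\ \sum_{a\text{ off the path}}\mathbf 1[i\in S_a]\,|F_a\cap F|\le\theta$.*
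- *(E3) For every column $j$, $\ \sum_{a\text{ off the path}}\mathbf 1[j\in F_{\pi(a)}]\,|S_a\cap S|\le\theta$.*
- *(E4) Every column lies in at most $2N/q$ of the sets $F_a$.*

*Proof.* In System B the path states lie in different layers, so (E1) is automatic. In System A the path returns to $a_0$ within $T$ steps with probability at most $T/N$. If it does not, two of its codes intersect with probability at most $T^2(m/q+m/q')\le0.02$.

For (E2), condition on $\pi$ and on the sets $F_{a_t}$. The summands are then independent, and only the states in the layer of $i$ contribute. Each $|F_a\cap F|$ is a sum of $m$ independent Bernoulli variables with means at most $w/q$. By (2),

$$
\mathbb E\,e^{|F_a\cap F|}\le e^{2mw/q}\le1+4mw/q .
$$

The event $i\in S_a$ is independent of $F_a$ and has probability $1/q'$. The exponential of the sum in (E2) therefore has mean at most

$$
\exp\big(4mwN/(qq')\big)\le e^{\theta/2}.
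$$

So the sum exceeds $\theta$ with probability at most $e^{-\theta/2}\le n^{-2}$.

For (E3), condition on $\pi$ and on the sets $S_{a_t}$. The sets $S_a$ and $F_{\pi(a)}$, for $a$ off the path, are all independent. The same calculation applies with $q$ and $q'$ exchanged.

The count in (E4) is binomial with mean $N/q\ge6\theta$. It exceeds twice its mean with probability at most $e^{-2\theta}\le n^{-2}$.

The total failure probability is at most $T/N+0.02+3/n<0.1$. ∎

**Lemma 5 (Separators follow the path).** *Assume (E1)–(E3). In either system:*

*(i) Some $\beta$ with $\|\beta\|\le2\sqrt r$ satisfies every inequality with slack at least $\zeta/r$.*

*(ii) Every separator satisfies $\|\beta_G\|\ge\|\beta\|/14$.*

*Proof of (i).* In System A, take

$$
\beta_0=1,\qquad z=\sum_{t=0}^T\Big(1-\frac tT\Big)\mathbf 1_{F_{a_t}}+\frac1r\mathbf 1 .
$$

The entries of $z$ lie in $[1/r,\,1+1/r]$, their sum is at most $m(T+1)/2+1$, and $z(F_{a_0})=m+m/r$. It remains to check (4).

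By (E1), a row $i$ lies in at most one $S_{a_t}$. Put $v=m(1-t/T)$ if it does, and $v=0$ otherwise. By (E2), $z(\mathrm{In}(i))\le v+\theta+1$. Also $z(\mathrm{Out}(i))\ge v-m/T$, since $\mathrm{Out}(i)\supseteq F_{a_{t+1}}$ whenever $v>0$. As $m/T=4\theta$, the slack in (4) is at least $3\theta-1$.

In System B, take

$$
\beta_0=1,\qquad z=(1-\zeta)\mathbf 1_F+\frac\zeta{2q}\mathbf 1 .
$$

The entries lie in $[\zeta/r,1]$, each layer has mass $m-m\zeta/2$, and $z(F_{a_0})\ge(1-\zeta)m$.

For $i\in S$, the left side of (5) is at most $m\zeta$ and the right side is at least $3m\zeta/2$. For $i\notin S$, (E2) gives $z(\mathrm{In}(i))\le m(1+\zeta)/2$. The right side is then at least $9m/8$, while the left side is at most $m$.

In both systems $\beta$ has at most $r$ entries, each at most $2$. This gives the norm bound.

*Proof of (ii).* By (3), $\beta_0>0$ and $z>0$. We may scale so that $\beta_0=1$. We first show that

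$$
z(F_{a_t})\ge m/2\qquad\text{for }t\le T/8. \tag{6}
$$

In System A, a row $i\in S_{a_s}$ satisfies $z(\mathrm{In}(i))\ge z(F_{a_s})$. By (E1), it also satisfies

$$
z(\mathrm{Out}(i))\le z(F_{a_{s+1}})+\sum_{a\text{ off the path}}\mathbf 1[i\in S_a]\,z(F_{\pi(a)}).
$$

Sum (4) over $i\in S_{a_s}$ and $0\le s<t$. By (E3), the terms from states off the path total at most $\theta\sum_jz_j\le m^2/4$. The path terms telescope, leaving

$$
m\,z(F_{a_t})\ge m\,z(F_{a_0})-\frac{2m^2t}T-\frac{m^2}4\ge\frac{m^2}2 .
$$

In System B, put $\delta_t=m-z(F_{a_t})$. The mass of layer $t$ outside $F_{a_t}$ is at most $\delta_t$. By (E3), a column outside $F_{a_{t+1}}$ belongs to $\mathrm{Out}(i)$ for at most half of the rows $i\in S_{a_t}$. The average of $z(\mathrm{Out}(i))$ over these rows is therefore at most $m-\delta_{t+1}/2$.

Averaging (5) over the same rows gives $\delta_{t+1}\le6\delta_t$. Since $\delta_0<2\zeta m$, we obtain $\delta_t\le m/2$ for all $t\le T$. This proves (6) in both systems.

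The set $G$ is a disjoint union of $T/16$ sets of size $m$. By (6) and Cauchy–Schwarz, $\|\beta_G\|^2\ge mT/64$. By (3) and the mass constraints,

$$
\|\beta\|^2\le1+2m(T+1)\le3mT.
$$

The ratio is at least $1/192>1/14^2$. ∎

Multiplying the vector in (i) by $r/\zeta$ verifies the hypothesis of the next lemma with $\Gamma=2n^2/\zeta$.

**Lemma 6 (From separation to estimation).** *Let $\varphi$ be admissible, let $n$ be sufficiently large, and let $p\le r\le n\le\Gamma$. Suppose that $x_1,\dots,x_{n-1}\in\mathbb R^p$ have entries bounded by $\Gamma$. Suppose also that some $\beta^\circ$ with $\|\beta^\circ\|\le\Gamma$ satisfies $x_i^\top\beta^\circ\ge1$ for all $i<n$.*

*Then one can add a row, responses and $\lambda$ to obtain an instance in $\mathcal D(n,r,\Gamma^{O(1)})$ with $x_i^\top\beta^*>0$ for all $i<n$. Each new entry of $X$ depends only on its own column. The responses and $\lambda$ depend only on $n$, $\Gamma$ and $\varphi$.*

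*Proof.* Put $\lambda=n^{-3}\Gamma^{-2}$ and $\tau=C_\varphi n$, where $C_\varphi$ is a sufficiently large constant depending on $\varphi$. The penalty at $\tau\beta^\circ$ is at most $C_\varphi^2/(2n)$.

*Classification.* Set $x_n=x_1$ and all $y_i=1$. Changing the signs of $x_i$ and $y_i$ together leaves $J$ unchanged, so the classes could equally be balanced.

The function $\varphi$ is nonincreasing, because it is convex and tends to zero. For large $C_\varphi$ and $n$,

$$
J(\beta^*)\le J(\tau\beta^\circ)\le n\varphi(\tau)+\frac{C_\varphi^2}{2n}\le\tfrac23\varphi(0).
$$

All terms of $J$ are nonnegative. Hence $x_i^\top\beta^*\ge c_\varphi$ for every $i$, for some $c_\varphi>0$.

*Regression.* By changing the signs of $X$ and $y$ if necessary, assume that the asymptote is at $+\infty$. Subtract it from $\varphi$ and call the result $h$. Then $h$ is convex, nonnegative, nonincreasing and not identically zero. Thus $h(-u)$ grows at least linearly as $u\to\infty$.

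Set $y_i=\tau$ for $i<n$, and

$$
x_n=-\sum_{i<n}x_i,\qquad y_n=-\tau n^2\Gamma^2 .
$$

The rows sum to zero, so replacing $\varphi$ by $h$ changes $J$ only by a constant. At $\tau\beta^\circ$ every argument $x_i^\top\beta-y_i$ is nonnegative. The new objective there is at most $nh(0)+1$, which is less than $h(-\tau/2)$ for large $C_\varphi$. Therefore $x_i^\top\beta^*>\tau/2$ for all $i<n$.

In both cases $x_1^\top\beta^*$ is bounded below by a positive constant, and $\|x_1\|\le\sqrt n\,\Gamma$. This gives $\|\beta^*\|\ge\Gamma^{-2}$ for large $n$. The other conditions in the definition of $\mathcal D$ follow from the choices above. ∎

## B Proof of the pointer chasing lemma

**Lemma 7 (Pointer chasing).** *Let $\pi$ be distributed as in Step 1. Consider a deterministic protocol with $M\le T$ alternating messages and at most $B$ bits. Suppose that its transcript determines a set $\mathcal L$ of at most $\ell$ states. Then*

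$$
\Pr\big(a_t\in\mathcal L\text{ for some }T/16<t\le T/8\big)\le\frac{144M}T+\frac{8(B+5T+T\ell)}N .
$$

*Proof.* A state *belongs* to the worker who knows its image. We reveal the transcript, and some further information, in $T$ stages.

At all times the conditional law of $\pi$ is uniform on a product $\mathcal A_1\times\mathcal A_2$ of sets of inputs. We also keep a set $I$ of *fixed* states, on which $\pi$ is constant. The other states are *free*. Initially $I$ is empty and all inputs are possible.

Let $\Omega_k\supseteq\mathcal A_k$ be the set of all inputs of worker $k$ that agree with the fixed values. Define the deficiency

$$
d_k=\log_2\big(|\Omega_k|/|\mathcal A_k|\big)\ge0 .
$$

Call $\mathcal A_k$ *dense* if, for every set $E$ of free states of worker $k$ and every assignment $v$,

$$
\Pr_{\mathcal A_k}(\pi|_E=v)\le2^{|E|}\Pr_{\Omega_k}(\pi|_E=v). \tag{7}
$$

Both sets will be dense at the start of every stage. The *frontier* is the first free state among $a_0,a_1,\dots$, and the *depth* is its index.

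**One stage.** The speakers alternate, starting with worker 1. Messages after the $M$th are empty. A stage with speaker $k$ has three steps.

1. While the frontier belongs to $k$, reveal its image and add it to $I$.
2. Reveal the message of worker $k$.
3. Partition $\mathcal A_k$ into dense parts, and reveal the part that contains the input.

The partition is built as follows. Start with $\mathcal A'=\mathcal A_k$. Choose a maximal set $E$ for which some $v$ violates (7), with $\mathcal A'$ in place of $\mathcal A_k$. If there is none, take $E=\emptyset$. Remove the part $\{\pi\in\mathcal A':\pi|_E=v\}$ from $\mathcal A'$, and repeat until $\mathcal A'$ is empty. When a part is revealed, its set $E$ is added to $I$. The part is then dense, because a further violation would contradict the maximality of $E$.

We *abort* if step 1 closes the path into a cycle, or if $|I|>N/8$ at the end of a stage.

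After step 1 the frontier belongs to the listener, so steps 2 and 3 do not move it. Each completed stage increases the depth by at least one.

**Progress in one stage.** Consider the edges $a\to\pi(a)$, for $a\in I$, at the start of a stage. They divide the states into cycles and directed paths. We call these paths *chains*, and count an isolated state as a chain.

Each image revealed in step 1 is the first state of a chain, and the frontier moves to the last state of that chain. The first state belongs to the listener. Step 1 continues only if the last state belongs to the speaker, which requires the chain to contain an edge. At most $|I|$ chains contain an edge.

Entering a specified sequence of $h$ chains prescribes $\pi$ at $h$ free states of the speaker, where $h-1\le|I|\le N/8$. By (7), this has probability at most

$$
\left(\frac2{N-|I|-h+1}\right)^h\le\left(\frac4N\right)^h .
$$

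Any given chain is therefore entered during the stage with probability at most

$$
\sum_{h\ge1}|I|^{h-1}\left(\frac4N\right)^h\le\frac8N. \tag{8}
$$

In particular, a given state is newly reached with probability at most $8/N$. The path closes only by entering its own chain, so this also has probability at most $8/N$.

Given the first $h-1$ chains, the next chain starts in a specified layer. The chains that start in one layer contain at most $N+|I|$ states in total. The sum in (8) thus bounds the expected increase in depth by $8(N+|I|)/N\le9$. Similarly, the expected number of images revealed in step 1 is at most $\sum_{j\ge0}(4|I|/N)^j\le2$.

**The number of fixed states.** Consider the potential $\Phi=d_1+d_2+|I|$, which starts at zero.

In step 1, revealing an image $v$ changes $d_k$ by $\log_2\big(\Pr_{\Omega_k}(v)/\Pr_{\mathcal A_k}(v)\big)$. The conditional mean of this change is minus a relative entropy, and so is nonpositive. Step 1 therefore increases $\Phi$ by at most $2$ in expectation.

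In step 2, the expected increase is the entropy of the message. This is at most its expected length.

In step 3, the revealed part has deficiency at most

$$
d_k+\log_2\big(|\mathcal A_k|/|\mathcal A'|\big)-|E|,
$$

where $\mathcal A'$ is the remainder from which it was removed. The last term cancels the growth of $I$. If the parts have probabilities $p_1,p_2,\dots$ in order of removal, the middle term has mean

$$
\sum_jp_j\log_2\frac1{\sum_{i\ge j}p_i}\le\int_0^1\log_2\frac1u\,du<2 .
$$

Hence, when the process ends or aborts, $\mathbb E|I|\le\mathbb E\Phi\le B+4T$. By Markov's inequality and (8), the probability of an abort is at most $8(B+4T)/N+8T/N$.

**Conclusion.** The set $\mathcal L$ is determined after $M$ stages. The expected depth gained in those stages is at most $9M$, so it exceeds $T/16$ with probability at most $144M/T$. By (8), the later stages newly reach a state of $\mathcal L$ with probability at most $8T\ell/N$.

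Suppose that neither of these events occurs and that there is no abort. Then every $a_t$ with $T/16<t\le T/8$ is first reached in a later stage, and none of them lies in $\mathcal L$. Adding the three probabilities proves the lemma. ∎
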